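# Random Perturbations and Boundaries of Low Curvature: A Law Sharp up to Logarithms in Every Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Low curvature of the decision boundary and random perturbation of the input have both been proposed as defences against adversarial attacks. We determine, up to a power of $\log d$, the margin that they guarantee together when curvature is measured by the reach.

Let $\Sigma\subset\mathbb R^d$ be a smooth submanifold of codimension $c$ and reach at least $\tau$. We show that a Gaussian point with covariance $\sigma^2I$ has root mean square distance at least $\frac1{11}\sqrt c\,\min(\sigma,\tau/\sqrt d)$ from $\Sigma$. Our main result is a converse. For every probability distribution on $\mathbb R^d$ and every $1\le c<d$, some such $\Sigma$, possibly disconnected and unbounded, lies at root mean square distance at most $(\log 2d)^C\tau\sqrt{c/d}$. It follows that the largest standard Gaussian surface area of a hypersurface of reach at least $\tau$ is $1+\sqrt d/\tau$, up to logarithmic factors.

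## 1 Introduction

A classifier can be fooled when its input lies close to the decision boundary. Two simple remedies suggest themselves. One is to flatten the boundary by penalising its curvature during training [16]. The other is to add noise to the input, in the hope of moving it away from the boundary.

The report [18] proposes that these remedies work together. Using Weyl's tube formula [19], it bounds the probability that a perturbed point lands within $\varepsilon$ of the boundary, and concludes that noise improves robustness when the curvature is small. The bound contains the area of the boundary, which is left unestimated. How large a margin does low curvature really guarantee for a noisy point?

Principal curvatures alone guarantee nothing, since parallel hyperplanes can be packed arbitrarily closely. We therefore use the reach $\tau$, which also keeps different sheets apart. Parallel hyperplanes then suggest that enough noise gives a margin of order $\tau$. We will see that the worst case is $\tau/\sqrt d$, up to logarithms. Space can be divided into two classes so that a unit ball rolls freely on both sides of the boundary, and yet most points lie within $d^{-1/2+o(1)}$ of it.

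In codimension $c$ the corresponding distance is $\tau\sqrt{c/d}$. This bears on the manifold hypothesis, where a distribution is fitted in mean square by a manifold of given reach [10]. If no bound is placed on the volume of the manifold, every distribution can be fitted to this accuracy, up to logarithms, whatever its variance.

Previous work has related curvature to the chance that noise changes a label [8]. Tube volumes have been bounded in terms of algebraic degree [15] and, for neural networks, Pfaffian format [14]. For convex sets the largest Gaussian surface area has order $d^{1/4}$, by Ball [4] and Nazarov [17], and Jog [13] gives upper bounds for unions of balls of a fixed radius. We know of no earlier matching bounds under a reach condition.

The difficult direction is the construction. The zero set of a Gaussian field passes close enough to a typical point, but it is nearly singular in many places. The quantitative transversality of Yomdin [20] and Donaldson [7] was designed for fixed dimension, and a direct argument of that kind loses a factor exponential in $d$. We first confine the near-singularities to a manifold of small dimension. We remove them there at a very fine scale, and then stretch that manifold through the remaining directions until this scale becomes large.

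Several ingredients are borrowed. The normal form is a version of the Gromoll–Meyer splitting lemma [11]. The use of two random rounds follows an idea of Beck [5]. Curling a stretched manifold into a small ball with controlled curvature is a device going back to Nash and studied by Gromov [12].

## 2 Theory

### 2.1 Preliminaries

**Definition 2.1 (Reach).** Let $\Sigma$ be a smooth submanifold without boundary which is a closed subset of $\mathbb R^d$. It has *reach* at least $\tau$ if every point at distance less than $\tau$ from $\Sigma$ has a unique nearest point in $\Sigma$.

In that case the normal discs of radius less than $\tau$ are disjoint, and the shape operator in a normal direction $\xi$ satisfies $\|S_\xi\|\le|\xi|/\tau$ [9].

Put $L=\lceil\log d\rceil$. The letter $C$ denotes constants independent of $d$ and $c$, and $x\lesssim y$ means $x\le L^Cy$. A number is *small* if it is at most $L^{-C}$, with $C$ large in terms of the constants already fixed. When we choose a small number we take such a power, so it is still $\gtrsim1$. Throughout the construction $d$ is large in terms of all constants.

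Derivatives are measured in operator norm, and $s_1\ge s_2\ge\cdots$ denote singular values. We fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

**Definition 2.2 (Tame and transverse).** A smooth map is *tame* if it and its derivatives up to order $100$ are $\lesssim1$, charts being centred at the point considered. A submanifold is *tame* if, in a ball of radius $\gtrsim1$ about each point considered, it is the graph of a tame map on the tangent space. A function $g$ is *transverse* on a set if $|g|+|\nabla g|\gtrsim1$ there.

The order $100$ may drop by a few units at each of a bounded number of steps. Only order $2$ is needed at the end.

The usual proofs of the following facts use only operator norms, so they introduce no dependence on dimension.

- Sums, products and compositions of tame maps are tame.
- The inverse and implicit function theorems give tame maps on small balls when the relevant inverse has norm $\lesssim1$.
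- A tame cutoff function applied to a tame symmetric matrix is tame. This follows by writing the function as a Fourier integral.
- Projection onto a tame submanifold is tame at small distances. A submanifold which is closed and everywhere tame has reach $\gtrsim1$.

We also need a consequence of Taylor's formula for $\nabla g$. Suppose that a manifold and a function $g$ on it have derivatives up to order three bounded by $\Lambda\ge2$. Suppose that $|\nabla g(x_0)|\le\delta$, and that $\operatorname{Hess}g(x_0)$ has at most $k$ eigenvalues in $[-1/\Lambda,1/\Lambda]$. Then, for $r\le\Lambda^{-C}$,

$$\{|\nabla g|\le\delta\}\cap B(x_0,r)\ \text{ lies within }\Lambda^C(\delta+r^2)\text{ of an affine $k$-plane.}\tag{2.1}$$

### 2.2 Gaussian fields

Fix a smooth, even, compactly supported, positive definite function $K$ on $\mathbb R$ with $K(0)=1$, $K''(0)=-1$ and $K''''(0)=3$. To obtain one, multiply a wide positive definite bump by $w+(1-w)\cos t$, adjust $w\in(0,1)$ and rescale. It satisfies $|K(t)|\le e^{-t^2/C}$.

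For $P\ge100L$ let $\mathbb T_P=\mathbb R^d/P\mathbb Z^d$, and write $\mathbb T=\mathbb T_{100L}$. A *standard field* $\varphi:\mathbb T_P\to\mathbb R^N$, with $N\le d$, has independent centred Gaussian components with covariance $d^{-1}\prod_iK(x_i-x_i')$.

Below, $G$ is a matrix of independent $\mathcal N(0,1/d)$ entries. A *GOE matrix* is symmetric with otherwise independent centred Gaussian entries, of variance $1/d$ off the diagonal and $2/d$ on it.

**Lemma 2.3.** *A standard field has the following properties.*

**(G1)** *At each point, $\varphi$, $D\varphi$ and the matrices $W_i=\operatorname{Hess}\varphi_i+\varphi_iI$ are independent. The matrix $D\varphi$ is distributed as $G$, and each $W_i$ is GOE.*

**(G2)** *Its restrictions to two sets at distance more than $C\sqrt d$ are independent. At any $J\le d$ points with mutual distances at least $L$, the matrices $D\varphi$ are distributed as independent copies of $G/2$ plus shifts independent of these copies.*

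**(G3)** *With probability at least $1-e^{-d}$, all derivatives of order at most $100$ are bounded everywhere by $C\sqrt{\log(dP)}$.*

*Proof.* Differentiating the covariance gives (G1). The first part of (G2) follows from compact support. In the second, all cross-covariances are at most $Ce^{-L^2/C}$, so the joint covariance is at least $I/(4d)$.

For (G3), consider $\langle v,D^k\varphi(x)[u_1,\dots,u_k]\rangle$, indexed by $x$ and by unit vectors. The spectral measure has independent symmetric coordinates with finite moments, so the moments of its one-dimensional marginals are bounded independently of $d$. The process therefore has variance at most $C/d$, and its canonical metric is at most $C/\sqrt d$ times the Euclidean one. The index set has $t$-covering number at most $(CdP/t)^{Cd}$. Dudley's bound and the Borell–TIS inequality [1] finish the proof. □

We use the Lovász local lemma in the following form [2]. Suppose that each of finitely many events belongs to a subfamily of total probability at most $1/4$, and is independent of the collection of events outside that subfamily. Then with positive probability none of the events occurs.

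### 2.3 Random matrices

Part (a) below is a variation of an estimate of Bürgisser and Cucker [6].

**Lemma 2.4.** *Let all matrices have sides at most $d$. Let $A_0$ be deterministic and $W$ be GOE.*

*(a) If the two sides of $G$ differ by at least $\gamma\ge2$, then $\mathbb P\{s_{\min}(A_0+\vartheta G)\le t\}\le\big(Cdt/(\vartheta\gamma)\big)^{\gamma/2}$.*

*(b) If $A_0$ is symmetric, then $A_0+W$ has $j$ or more eigenvalues in $[-t,t]$ with probability at most $(d^Ct)^{j(j+1)/2}$.*

*(c) If $W$ is $d\times d$ and $\varepsilon\gtrsim1$, then at least $(\frac12-C\varepsilon)d$ of its eigenvalues exceed $6\varepsilon$, except with probability $e^{-\varepsilon^4d^2/C}$.*

*Proof.* (a) We may assume that $A=A_0+\vartheta G$ has more rows than columns. For a unit vector $v$ we have $|(A^\dagger)^Tv|=1/\operatorname{dist}(Av,Av^\perp)$. Given $A|_{v^\perp}$, this distance is the length of a shifted Gaussian vector in at least $\gamma$ dimensions. With $p=\gamma/2$ we obtain
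$$\mathbb E|(A^\dagger)^Tv|^p\le\big(C\sqrt d/(\vartheta\sqrt\gamma)\big)^p.$$
For an independent standard Gaussian vector $z$ we have $\mathbb E|z|^p\le(C\sqrt d)^p$ and $\mathbb E_z|(A^\dagger)^Tz|^p\ge(\sqrt p/C)^ps_{\min}^{-p}$. Hence $\mathbb E\,s_{\min}^{-p}\le(Cd/(\vartheta\gamma))^p$, and Markov's inequality applies.

(b) Suppose that $H=A_0+W$ has $j$ such eigenvalues. By choosing a maximal minor, we find a matrix $V$ whose columns span the $j$ eigenvectors, whose entries lie in $[-1,1]$, and whose rows in some $j$-set $S$ form the identity. Then $\|V\|\le d$ and $\|HV\|\le dt$.

Let $H',V'$ be another such pair with the same $S$, where $H'=H$ outside $S\times S$. Then $H_{SS}-H'_{SS}=V'^T(H-H')V$ has norm at most $2d^2t$. So, given the other entries, $H_{SS}$ is confined to a set of this diameter. Sum over the at most $d^j$ choices of $S$.

(c) Let $f$ rise linearly from $0$ to $1$ on $[6\varepsilon,7\varepsilon]$ and be constant on either side. The expected spectral distribution function is within $Cd^{-1/4}$ of the semicircle law [3], so $\mathbb E\,d^{-1}\operatorname{tr}f(W)\ge\frac12-C\varepsilon$. This normalised trace is a $C/(\varepsilon d)$-Lipschitz function of independent standard Gaussians. Gaussian concentration gives the claim. □

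## 3 Results

We begin with the tube bound, the main theorem and their consequences. The remaining subsections carry out the construction.

### 3.1 The distance from a noisy point to the boundary

**Theorem 3.1.** *Let $\Sigma\subset\mathbb R^d$ have codimension $c\ge1$ and reach at least $\tau$. Let $X$ have density $e^{-V}$, where $V$ is convex and $\nabla V$ is $\sigma^{-2}$-Lipschitz. Then for all $\varepsilon>0$,*
$$\mathbb P\{\operatorname{dist}(X,\Sigma)\le\varepsilon\}\le\left[\frac{e\,\varepsilon^2}{c}\left(\frac1{\sigma^2}+\frac{4d}{\tau^2}\right)\right]^{c/2}.$$

*Proof.* Put $\beta^2=\sigma^{-2}+4d/\tau^2$ and $T=\sqrt c/\beta\le\tau/2$. We may assume $\varepsilon\le T$, since otherwise the bound exceeds one. In normal coordinates, the density over $y\in\Sigma$ is
$$\Phi(\xi)=e^{-V(y+\xi)}\det(I-S_\xi).$$
On $|\xi|\le T$ the function $\log\Phi$ is concave with $\beta^2$-Lipschitz gradient. So, for some vector $w$,
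$$e^{-c/2}\,\Phi(0)e^{\langle w,\xi\rangle}\le\Phi(\xi)\le\Phi(0)e^{\langle w,\xi\rangle}.$$
The average of $e^{\langle w,\xi\rangle}$ over a centred ball is nondecreasing in the radius. Therefore
$$\int_{|\xi|\le\varepsilon}\Phi\le e^{c/2}(\varepsilon/T)^c\int_{|\xi|\le T}\Phi.$$
Integrate over $\Sigma$, and use that the tube of radius $T$ has probability at most one. □

The bound contains no area term. It also covers the uniform noise in a ball of radius $R$ used in [18], with $\sigma=R/d$ and an extra factor $6$. Indeed, the uniform density is at most $6$ times the density proportional to $\exp(-d^2(|x|-R)_+^2/2R^2)$.

**Theorem 3.2 (Main theorem).** *There is an absolute constant $C$ with the following property. Let $1\le c<d$ and $\tau>0$, and let $X$ be any random vector in $\mathbb R^d$. Then there is a submanifold $\Sigma$ of codimension $c$ and reach at least $\tau$, possibly disconnected and unbounded, such that*
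$$\big(\mathbb E\operatorname{dist}(X,\Sigma)^2\big)^{1/2}\le(\log 2d)^C\,\tau\sqrt{c/d}.$$

**Corollary 3.3.** *Let $1\le c<d$ and $\sigma,\tau>0$.*

*(a) Let $X\sim\mathcal N(x_0,\sigma^2I)$. Taking the infimum over all $\Sigma$ of codimension $c$ and reach at least $\tau$,*
$$\frac1{11}\le\frac{\inf_\Sigma\big(\mathbb E\operatorname{dist}(X,\Sigma)^2\big)^{1/2}}{\sqrt c\,\min(\sigma,\tau/\sqrt d)}\le(\log2d)^C.$$

*(b) The supremum of the standard Gaussian surface area over hypersurfaces of reach at least $\tau$ lies between $(\log2d)^{-C}(1+\sqrt d/\tau)$ and $2(1+\sqrt d/\tau)$.*

*Proof.* (a) For the lower bound take $\varepsilon^2=c/(4e\beta^2)$ in Theorem 3.1. For the upper bound use either Theorem 3.2 or an affine subspace through $x_0$.

(b) The upper bound follows by letting $\varepsilon\to0$ in Theorem 3.1. For the lower bound, a hyperplane through the origin has area $(2\pi)^{-1/2}$. Parallel hyperplanes with spacing $2\tau$, suitably translated, have area at least $1/(2\tau)$.

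Theorem 3.2 gives a hypersurface of reach at least $2\tau$ whose tube of radius $\varepsilon=3(\log2d)^C\tau/\sqrt d$ has measure at least $1/2$. If $\varepsilon\ge\tau$, the hyperplanes suffice. Otherwise the coarea formula gives a parallel hypersurface of reach at least $\tau$ and area at least $1/(4\varepsilon)$. □

For a binary classifier, $c=1$. The guaranteed margin grows with the noise level until $\sigma$ reaches about $\tau/\sqrt d$. Beyond that, no noise distribution improves the guarantee by more than a logarithmic factor.

### 3.2 Maps in general position

A union bound over the whole torus loses a power of $d$. The next lemma pays only for the local size of a set.

**Lemma 3.4.** *Let $\log P\lesssim1$, $N\le d$ and $d\lesssim D\le d$. Let $\mathcal X\subset\mathbb T_P$. Let $q(x,A)$ be a function of $x\in\mathcal X$ and of an $N\times d$ matrix, which is $1$-Lipschitz in $A$ and has Lipschitz constant $\lesssim1+\|A\|$ in $x$. Assume the following.*

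*(i) For $L^{-C_0}\le t\le1$, a $t$-separated subset of $\mathcal X$ has at most $(L^2/t)^D$ points in any ball of radius $10L$.*

*(ii) For every $\vartheta\gtrsim1$ and $R\lesssim1$ there is $C$ such that, for all $x$, $A_0$ and $t>0$, the matrix $A=A_0+\vartheta G$ satisfies*
$$\mathb P\{\|A\|\le R,\ q(x,A)\le t\}\le(L^Ct)^{3D/2}.$$

*If $C_0$ is large in terms of the other constants, then there is a tame $\iota:\mathbb T_P\to\mathbb R^N$ with $q(x,D\iota(x))\gtrsim1$ on $\mathcal X$. Its derivative bounds do not depend on $q$, and the mean of $|\iota|^2$ is $\lesssim N/d$.*

*Proof.* Put $J=\lceil(d/D)L\log(dP)\rceil\lesssim1$. We will take
$$\iota=\varphi+\sum_z\beta_z\varphi_z,$$
where the standard fields $\varphi,\varphi_z$ satisfy the bounds (G3), and at most $J$ of the bump functions $\beta_z$ are nonzero at any point. So we know in advance a bound $R\lesssim1$ for the derivatives. We also know a Lipschitz constant $R'\lesssim1$ for $q(x,D\varphi(x))$ and $q(x,D\iota(x))$. A *$t$-net* will mean a maximal $(t/R')$-separated subset of $\mathcal X$.

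*First round.* Choose $t_1$ small. Call a point of a $t_1$-net *bad* if $\|D\varphi\|\le R$ and $q(x,D\varphi)\le3t_1$ there. By (G2) and (ii), any $J$ net points at mutual distances at least $L$ are all bad with probability at most $(L^Ct_1)^{3DJ/2}$.

The net has at most $e^{DJ}$ points. By (i), at most $(L^C/t_1)^{DJ}$ such tuples lie within $10L$ of their first point. So we can fix $\varphi$ satisfying (G3), with mean square at most $10N/d$, for which none of these tuples is entirely bad.

Let the centres $z$ form a maximal $L$-separated set of bad points. Fewer than $J$ centres lie within $10L$ of any centre. At points of $\mathcal X$ farther than $L+1$ from all centres, $q(x,D\varphi)\ge2t_1$.

*Second round.* Let $\beta_z$ equal $1$ on $B(z,L+1)$ and vanish outside $B(z,2L)$, with $|\nabla\beta_z|\le C\sqrt{\beta_z}$. Take the $\varphi_z$ independent. Choose $\vartheta$ small, so that under (G3) we have $\|D\iota-D\varphi\|\le t_1$ wherever all $\beta_z<\vartheta$. At such points $q\ge t_1$.

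Choose $t_2$ small. Let $E_z$ be the event that one of the following happens:

- $\varphi_z$ violates (G3);
- the mean of $|\varphi_z|^2$ on $B(z,2L)$ exceeds $10JN/d$;
- a point of a $t_2$-net with $\beta_z\ge\vartheta/2$ has $\|D\iota\|\le R$ and $q(x,D\iota)\le2t_2$.

Given $\varphi_z(x)$ and the other fields, $D\iota(x)$ is a shift of $\beta_z(x)G$. Hence
$$\mathbb P(E_z)\le e^{-d}+\frac1{10J}+(L^C/t_2)^D(L^Ct_2)^{3D/2}\le\frac1{4J}.$$
The event $E_z$ is independent of those with centres more than $8L$ away. By the local lemma we can avoid all of them, and then $\iota$ has the required properties. □

### 3.3 A random zero set and its singularities

Let $C_1$ be the absolute integer constant of Lemma 3.8 below, whose proof does not involve $m$. Put
$$m=\lfloor d/L^{C_1+1}\rfloor,$$
and assume until Section 3.7 that $c\le m/2$.

**Lemma 3.5.** *There are a tame $h:\mathbb T\to\mathbb R^c$ and $\varepsilon\gtrsim1$ with the following properties.*

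*(a) The mean of $|h|^2$ is $\lesssim c/d$, and $s_c(Dh)\ge1/4$ outside a fraction $1/d$ of $\mathbb T$.*

*(b) If $c\ge2$, then $s_{c-1}(Dh)\gtrsim1$ everywhere.*

*(c) If $|h(x)|\le\varepsilon$ and $\theta\in\mathbb R^c$ is a unit vector, then $\operatorname{Hess}\langle\theta,h\rangle(x)$ has at least $(d-m)/2$ eigenvalues above $2\varepsilon$.*

*Proof.* Put $\varepsilon=m/(dL)$ and take a standard field $\varphi$. Apply Lemma 2.4(c) on a net of pairs $(x,\theta)$ of mesh $1/d$ and size $e^{CdL}$, and use (G3). With probability tending to one, every matrix $\sum\theta_iW_i(x)$ has at least $(d-m)/2$ eigenvalues above $5\varepsilon$.

At each point, $\mathbb E|\varphi|^2=c/d$ and $\mathbb P\{s_c(D\varphi)<1/2\}\le e^{-d/C}$. By Fubini's theorem and Markov's inequality, we can fix $\varphi$ which also satisfies (a), with $1/2$ in place of $1/4$. If $c=1$, take $h=\varphi$.

Otherwise apply Lemma 3.4 with $\mathcal X=\mathbb T$, $D=d$ and
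$$q(x,A)=s_{c-1}\big(D\varphi(x)/\eta+A\big),$$
where $\eta$ is small. To check (ii), note that $q\le t$ gives two orthonormal vectors of $\mathbb R^c$ which the transposed matrix sends to length at most $t$. A net of such pairs bounds the probability by $(L^C/t)^{2c}(Ct/\vartheta)^{2d}$. This suffices because $c\le d/4$.

The derivative bounds for $\iota$ do not depend on $\eta$, so we can arrange $\|\eta\iota\|_{C^2}\le\varepsilon$. Then $h=\varphi+\eta\iota$ satisfies (a)–(c), by (G1). □

Property (b) reduces the $c$ equations to one. Choose $\delta_0$ small and put
$$U=\{|h|<\delta_0,\ s_c(Dh)<\delta_0\}.$$
On $U$ the left singular vector $\theta(x)$ belonging to $s_c$ is determined up to sign and is locally tame. There may be no global choice of sign. We call a quantity *odd* if it changes sign with $\theta$, and *even* if it is unchanged. Define
$$M=\{x\in U:h(x)\in\mathbb R\theta(x)\},\qquad g=\langle\theta,h\rangle\big|_M.$$
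Thus $g$ is odd and $h^{-1}(0)\cap U=g^{-1}(0)$.

**Definition 3.6.** For an odd function $g$ on a submanifold $M\subset U$, let $Z_g(\delta)=\{g^2+|\nabla g|^2\le\delta^2\}$. The pair $(M,g)$ is *admissible* if, for some $\delta\gtrsim1$, this set is compact and $M$ and $g$ are tame within distance $\gtrsim1$ of it.

The pair just defined is admissible. Indeed, $M$ is the zero set of the $\theta^\perp$-valued map $(I-\theta\theta^T)h$. The derivative of this map is $(I-\theta\theta^T)Dh$ up to a small error. By (b), $M$ is tame of dimension $n=d-c+1$.

On $M$ we have $|g|=|h|$, and $\nabla g$ is the tangential part of $Dh^T\theta$. This vector has length $s_c$ and is annihilated by $(I-\theta\theta^T)Dh$. So $s_c/2\le|\nabla g|\le s_c$, and $Z_g(\delta_0/4)$ is compact.

Near $x_0\in M$ we have $g-\langle\theta(x_0),h\rangle=g\cdot(1-\langle\theta,\theta(x_0)\rangle)$. Hence $\operatorname{Hess}g(x_0)$ is, up to a small error, the restriction to $T_{x_0}M$ of the matrix in (c). Applying interlacing to $\theta$ and to $-\theta$ gives

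$$\operatorname{Hess}g\text{ has at least }n/2-m\text{ eigenvalues}\ge\varepsilon,\text{ and at least }n/2-m\text{ eigenvalues}\le-\varepsilon.\tag{3.1}$$

### 3.4 A normal form near the singularities

**Lemma 3.7.** *Let $p=\lfloor n/2\rfloor-7m$. There is a submanifold $Y\subset M$ of dimension $\ell=n-2p\in[14m,15m]$ such that $(Y,F)$ is admissible, where $F=g|_Y$. There are tame coordinates $(y,a,b)$ on $M$, with tame inverse, in which*
$$g=F(y)+\langle a,b\rangle.$$
*Here $y$ ranges over a neighbourhood of $Z_F(\delta_1)$ for some $\delta_1\gtrsim1$, and $a,b$ range over a ball of radius $\gtrsim1$ in $\mathbb R^p$. The coordinate $a$ is even and $b$ is odd. For small $\delta$, the coordinates cover $Z_g(\delta)$, and there $|F|+|\nabla F|+|a|+|b|\lesssim\delta$.*

*Proof.* Write $H=\operatorname{Hess}g$, extended by zero on the normal space of $M$. Put $B_\pm=\chi(2\mp2H/\varepsilon)$. These tame matrices have ranges in the spectral subspaces $\pm H\ge\varepsilon/2$. By (3.1), each is the identity on a subspace of dimension at least $p+6m$.

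Dilate the torus by a factor $Q=L^{C'}$. Apply Lemma 3.4 to the dilate of $Z_g(Q^{-2})$, with
$$N=p,\qquad D=2m,\qquad q(x,A)=\min_\pm s_p(B_\pm A^T).$$
Condition (ii) follows from Lemma 2.4(a) with $\gamma=6m$. By (2.1) and (3.1), in each ball of radius $10L$ the dilated set lies within $L^C/Q$ of a $2m$-plane. The constants in (ii) do not depend on $C'$, and $\log(dP)\le2L$ for large $d$. So (i) holds when $C'$ is large.

We obtain tame $d\times p$ matrices $T_\pm=B_\pm D\iota^T$ with $s_p(T_\pm)\gtrsim1$ on $Z_g(Q^{-2})$. Multiply them on the right by $(\pm T_\pm^THT_\pm/2)^{-1/2}$. Then $T=(T_+,T_-)$ satisfies
$$T^THT=2\mathsf J,\qquad\mathsf J=\operatorname{diag}(I_p,-I_p).$$

Let $Y$ be the zero set of $T^T\nabla g$ in the interior of $Z_g(\delta')$, with $\delta'$ small. The derivative of this map along the columns of $T$ is $2\mathsf J$ plus a small error. So $Y$ is tame, and its tangent space is uniformly complementary to the range of $T$. Moreover, for small $\delta$, every point of $Z_g(\delta)$ lies within $\lesssim\delta$ of $Y$. On $Y$ we have $|\nabla g|\lesssim|\nabla F|$, which gives admissibility.

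Let $\pi$ be projection onto $M$. For small $\xi$, the map $(y,\xi)\mapsto\pi(y+T(y)\xi)$ is a tame local diffeomorphism. It is injective, because two preimages of a point would lie in the same local chart. Taylor's formula gives
$$g=F(y)+\xi^TA(y,\xi)\xi,$$
with $A$ tame and symmetric and $A(y,0)=\mathsf J$.

Define $B=(\mathsf JA)^{1/2}$ by its power series. Since $B^T\mathsf J=\mathsf JB$, we have $B^T\mathsf JB=A$. In the coordinate $\zeta=B\xi$ we therefore have $g=F+|\zeta_+|^2-|\zeta_-|^2$.

Changing the sign of $\theta$ exchanges $T_+$ with $T_-$, and hence $\zeta_+$ with $\zeta_-$. Put $a=\zeta_++\zeta_-$ and $b=\zeta_+-\zeta_-$. □

The remaining degeneracy is now contained in $F$, which depends on far fewer than $d$ variables.

### 3.5 Removing the singularities at a fine scale

**Lemma 3.8.** *There is an absolute integer $C_1$ with the following property. Let $(Y,F)$ be admissible of dimension $\ell\le d/L$, and let $\delta\gtrsim1$ be small. There is a smooth odd $F'$, equal to $F$ outside $Z_F(\delta)$, whose derivatives near $Z_F(\delta)$ are at most $\exp(L^{C_1})$, and for which*
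$$|F'|+|\nabla F'|\ge\exp(-L^{C_1})\quad\text{on }Y.$$

*Proof.* Every perturbation below is multiplied by a tame cutoff supported in $Z_F(\delta)$ and equal to $1$ near $\mathcal X_0=Z_F(\delta/2)$. The total perturbation will have $C^1$ norm below $\delta/10$, so only $\mathcal X_0$ needs attention. All tame bounds are at most $d$, so the exponents in this proof are absolute.

For $\Lambda\ge d$, say that a function has property $(k,\Lambda)$ if:

- its derivatives are at most $\Lambda$; and
- at points of $\mathcal X_0$ where its gradient is at most $1/\Lambda$, its Hessian has at most $k$ eigenvalues in $[-1/\Lambda,1/\Lambda]$.

Initially $F$ has property $(\ell,d)$. We keep the name $F$ for the current function.

*Reducing $k$.* Suppose that $k\ge2$, and let $j$ be the least integer with $j(j+1)\ge3k$. We show how to pass from $(k,\Lambda)$ to $(j-1,\Lambda^C)$.

Put $t=d^{-C'}$ and $r=\Lambda^{-C''}$, where $C'$ and then $C''$ are large absolute constants. Let $\psi(x)=\varphi(x/r')$, where $\varphi$ is a standard field with $c$ components and $r'=r/(C\sqrt d)$. By (G2), $\psi$ has range of dependence at most $r$. Add to $F$ the odd function
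$$r^{1/2}r'^2\langle\theta,\psi\rangle.$$
Where (G3) holds, this has $C^1$ norm at most $r^{3/2}$ and third derivative at most $d\,r^{-1/2}$. Given $\psi$ and $D\psi$ at a point, its Hessian there is a fixed matrix plus $r^{1/2}$ times a GOE matrix.

Points of $\mathcal X_0$ where the new gradient is at most $r^{3/2}$ lie in
$$\mathcal X=\{x\in\mathcal X_0:|\nabla F|\le2r^{3/2}\}.$$
Take a maximal $(rt/d^2)$-separated subset of $\mathcal X$. By (2.1), it has at most $(d^3/t)^k$ points in any ball of radius $10r$. Across one mesh length the new Hessian changes by at most $r^{1/2}t$.

At each net point, consider the event that the new Hessian has $j$ or more eigenvalues of modulus at most $2r^{1/2}t$. By Lemma 2.4(b), these events have total probability at most
$$(d^3/t)^k(d^Ct)^{3k/2}\le1/8$$
in any ball of radius $10r$.

Also cover the support of the cutoff by $r$-balls with $r$-separated centres, and consider the events that (G3) fails on each. In a ball of radius $10r$ they have total probability at most $C^\ell e^{-d}\le1/8$. The local lemma lets us avoid both families of events. This gives property $(j-1,\Lambda^C)$.

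We have $j-1<k$ and $j-1\le\sqrt{3k}$. So $O(\log\log d)$ repetitions give property $(1,\Lambda)$ with $\log\Lambda\le L^C$.

*The last step.* Again put $r=\Lambda^{-C''}$. Take a maximal $r$-separated set of centres $z$ in $\{x\in\mathcal X_0:|\nabla F|\le r^2\}$. By (2.1), boundedly many centres lie within $10r$ of any one.

Let $\beta_z$ equal $1$ on $B(z,r)$ and vanish outside $B(z,2r)$. It is made odd by choosing a sign of $\theta$ on that ball. Put
$$F'=F+r^4\sum_zt_z\beta_z,$$
with the $t_z$ independent and uniform in $[-1,1]$. For $\lambda\le r^3$, every point of $\mathcal X_0$ with $|\nabla F'|\le\lambda$ lies in some $B(z,r)$.

Fix all coefficients except $t_z$. On $B(z,r)$ the gradient of $F'$ does not depend on $t_z$, and its Hessian is within $\Lambda^Cr$ of $\operatorname{Hess}F(z)$. Let $v$ be a unit eigenvector of the latter for the eigenvalue of least modulus. Any two points $x,x'$ of this ball with $|\nabla F'|\le\lambda$ satisfy
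$$|x-x'|\le\Lambda^C\big(\lambda+|\langle v,x-x'\rangle|\big).$$
These points therefore fall into at most $\lambda^{-1/2}$ groups of diameter at most $\Lambda^C\sqrt\lambda$. On each group $F'$ varies by at most $\Lambda^C\lambda$.

So the probability that one of these points also has $|F'|\le\lambda$ is at most $\Lambda^C\sqrt\lambda/r^4$. Take $\lambda$ to be a large fixed power of $1/\Lambda$, and apply the local lemma once more. □

### 3.6 Stretching the fine scale

The zero set of $F'$ is smooth, but only at a very small scale. We now use the coordinates $a$ to hold a greatly stretched copy of $Y$. Successive blocks of $a$ record the position $y$ with increasing precision, like the hands of a clock.

**Proposition 3.9.** *Let $(M,g)$ be the pair of Section 3.3, and let $\delta\gtrsim1$ be small. There is a smooth odd $g'$ on $M$ which equals $g$ outside $Z_g(\delta)$, is tame near $Z_g(\delta)$, and is transverse on $M$.*

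*Proof.* Work in the coordinates of Lemma 3.7. Choose $\rho$ small, and then $\delta_2\le\rho^2/L$ small. Define
$$\mathsf e(y)=8\big(F^2+|\nabla F|^2\big)/\delta_2^2,\qquad\mathcal N=\{\mathsf e\le8,\ |(a,b)|\le2\rho\}.$$
The set $\mathcal N$ lies in $Z_g(\delta)$ and contains $Z_g(\delta')$ for some $\delta'\gtrsim1$. So $g$ is already transverse outside $\mathcal N$. Take $F'$ from Lemma 3.8 with $F'=F$ on $\{\mathsf e\ge1\}$, and put $I=2L^{C_1}$.

**Step 1: an immersion at each scale.** For $0\le i\le I$ there is a map $\phi_i:Y\to\mathbb R^{4\ell}$ which, in the metric dilated by $4^i$, is tame and satisfies $s_\ell(D\phi_i)\gtrsim1$ on $Z_F(\delta_1)$.

To see this, dilate by $4^i$ and by a further fixed power of $L$, so that $Y$ is a single nearly flat graph in balls of radius $20L$. Apply Lemma 3.4 with $D=\ell$ and $q(y,A)=s_\ell(A|_{T_yY})$. Condition (ii) is Lemma 2.4(a) with $\gamma=3\ell$. The constants are uniform in $i$, because $I\lesssim1$.

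Multiply the maps by a small number so that $\sum_i\sup|\phi_i|\le\rho/10$. Our choice of $m$ gives $4\ell(I+1)\le p$. So we can write $a=(a_0,\dots,a_I,a_*)$ with $a_i\in\mathbb R^{4\ell}$.

**Step 2: a replacement for $a$.** Choose $r$ small and put $y_{-1}=y$. Suppose that $y_{i-1}$ is defined and $|a_i-\phi_i(y_{i-1})|<r$. Define $y_i$ by letting $\phi_i(y_i)$ be the projection of $a_i$ onto the local sheet of $\phi_i$ through $y_{i-1}$. Then $|y_i-y_{i-1}|\lesssim4^{-i}r$, so all these points stay in $Z_F(\delta_1)$.

Locally, $y_i=\pi_i(a_i)$ depends on $a_i$ alone. The map $\pi_i$ is tame into the metric dilated by $4^i$, and $\pi_i\circ\phi_i$ is the identity. Consequently $\phi_i(y_{i-1})$ is tame wherever it is defined, uniformly in $i$.

Introduce the cutoffs
$$\chi_i=\prod_{l<i}\chi\big(4|a_l-\phi_l(y_{l-1})|/r-1\big),$$
extended by zero where some factor is undefined. Define also
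$$\nu=(I+1)\,\chi(\mathsf e-2)\,\chi(4|b|/\rho-1),\qquad\alpha_i=\chi\big(2-3(\nu-i)\big).$$
If $\alpha_i>0$ at a point, then $\alpha_l=1$ near it for all $l<i$. Finally define $u=(u_0,\dots,u_I,a_*)$ by
$$u_i=a_i-\chi(4|a|/\rho-1)\,\chi_i\,\alpha_i\,\phi_i(y_{i-1}).$$

The map $u$ is tame and even. It equals $a$ if $\mathsf e\ge3$, if $|a|\ge\rho/2$, or if $|b|\ge\rho/2$. If $|u|<r/4$, then $|a|<\rho/4$, and induction shows that $\chi_i=1$ whenever $\alpha_i>0$. Thus

$$u_i=a_i-\alpha_i\phi_i(y_{i-1})\quad\text{where }|u|<r/4.\tag{3.2}$$

**Step 3: $u$ is a submersion near its zeros.** We claim that where $|u|<r/4$, the derivative of $u$ in $(y,a)$ has a right inverse of norm $\lesssim1$. This is clear if all $\alpha_i$ vanish. Otherwise let $j$ be the last index with $\alpha_j>0$, and let a variation $\dot u$ be prescribed.

We solve backwards, starting from $\dot y_{j-1}=0$. For $i=j-1,\dots,0$, determine $\dot y_{i-1}$ and $\dot a_i$ from
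$$\dot a_i=D\phi_i\,\dot y_{i-1}+\dot u_i,\qquad D\pi_i\,\dot a_i=\dot y_i.$$
Since $r$ is small, $D\pi_i(a_i)D\phi_i(y_{i-1})$ has an inverse of norm at most $2$. Hence
$$4^i|\dot y_{i-1}|\le\tfrac12\cdot4^{i+1}|\dot y_i|+L^C|\dot u|.$$
It follows that $\dot y=\dot y_{-1}$ and all these $\dot a_i$ are $\lesssim|\dot u|$. To first order, each remaining block of $a$ affects only the corresponding block of $u$, so it can be used to solve that block's equation. This proves the claim.

Put $g_0=\langle u,b\rangle$. We deduce that

$$|g_0|+|\nabla g_0|\gtrsim|u|+|b|\quad\text{on }\mathcal N.\tag{3.3}$$

If $|u|<r/4$, the claim gives $|\nabla_{y,a}g_0|\gtrsim|b|$. Together with $|\nabla_bg_0-u|\lesssim|b|$, this gives (3.3).

If $|u|\ge r/4$, we use that $u$ depends on $b$ only through $|b|$. For $|b|\le\rho/4$ we have $\nabla_bg_0=u$. For $|b|>\rho/4$, the component of $u$ perpendicular to $b$ is at most $|\nabla_bg_0|$, and the parallel component is at most $4|g_0|/\rho$. Again (3.3) follows.

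**Step 4: the stretched copy of $Y$.** By Step 3, $\Gamma=\{u=0,\ b=0\}$ is a tame submanifold. By (3.2) it is the graph $a_i=\alpha_i\phi_i(y)$, $a_*=0$ over $Y$, so we may regard $F'$ as a function on $\Gamma$.

At a point of $\Gamma$, let $j$ be the last index with $\alpha_j>0$, or $j=0$ if there is none. Then $y$, dilated by $4^j$, is a tame local coordinate on $\Gamma$. Indeed, only the blocks up to $j+1$ are active nearby. The lower bound on the derivative comes from block $j-1$, or from $y$ itself when $j=0$.

The zero set of $F'$ is a tame hypersurface of $\Gamma$. To check this at a zero, divide $F'$ by the length of its gradient there, measured in the dilated coordinate.

- If $\mathsf e\le2$, then $j=I$ and $4^I\ge\exp(2L^{C_1})$. By Lemma 3.8 the resulting function is tame.
- If $\mathsf e>2$, then $F'=F$ nearby. This is already tame and transverse, and dilation only reduces the normalised higher derivatives.

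A smooth truncation of the distance to this hypersurface, given the sign of $F'$, is therefore an odd tame transverse function $E$ on $\Gamma$.

On $\{4\le\mathsf e\le5\}$, where $\Gamma$ coincides with $Y$, interpolate convexly from $E$ to $F$. The two have the same sign, so transversality is preserved. Indeed, if the combination is small, then a common zero is nearby, and there the two gradients point the same way.

Using projection onto $\Gamma$ and cutoffs, extend the result to an odd tame function $E$ on $\mathcal N$, with $E=F(y)$ on $\{\mathsf e\ge6\}$.

**Step 5: the new function.** Choose $\vartheta$ small, and put
$$w=1-(1-\vartheta)\chi(\mathsf e-6),\qquad\omega=\chi\big(|(a,b)|/\rho-1\big),$$
$$g'=\langle u,b\rangle+\omega wE+(1-\omega)F.$$
This function is odd and tame. It equals $g$ when $\mathsf e\ge7$ or $|(a,b)|\ge2\rho$. We check transversality in three regions.

If $|(a,b)|\ge\rho$, then $u=a$. The $(a,b)$-gradient of $\langle a,b\rangle$ has length at least $\rho$. That of the remaining terms is at most $C\delta_2/\rho+L^C\vartheta\le\rho/2$.

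If $|(a,b)|\le\rho$ and $\mathsf e\ge6$, then $g'=\langle a,b\rangle+wF(y)$. This is transverse, because $F$ is transverse there and $w\gtrsim1$ is tame.

If $|(a,b)|\le\rho$ and $\mathsf e\le6$, then $g'=g_0+\vartheta E$. Suppose that $|g'|+|\nabla g'|\le\vartheta^{3/2}$ at some point. In the following estimates the constants do not depend on $\vartheta$.

By (3.3), $|u|+|b|\lesssim\vartheta$. So the point lies within $\lesssim\vartheta$ of some $z\in\Gamma$, and $|g_0|\lesssim\vartheta^2$. The derivative of $g_0$ vanishes on $\ker D(u,b)$, and this subspace is within $\lesssim\vartheta$ of $T_z\Gamma$. Therefore
$$|E(z)|+|\nabla(E|_\Gamma)(z)|\lesssim\vartheta^{1/2}.$$
For small $\vartheta$ this contradicts Step 4. □

### 3.7 Proof of the main theorem

We first construct a submanifold $\Sigma\subset\mathbb T$ of codimension $c$ and reach $\gtrsim1$ such that

$$\frac1{\operatorname{vol}\mathbb T}\int_{\mathbb T}\operatorname{dist}(x,\Sigma)^2\,dx\lesssim\frac cd.\tag{3.4}$$

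Suppose that $d$ is large and $c\le m/2$. Take $g'$ from Proposition 3.9 and put
$$\Sigma_0=\big(h^{-1}(0)\setminus U\big)\cup\{g'=0\}.$$
This differs from $h^{-1}(0)$ only within the compact set $Z_g(\delta)$. Near that set it is the zero set of a tame transverse function on $M$. Elsewhere it is the zero set of $h$, with $s_c(Dh)\gtrsim1$. So $\Sigma_0$ is a closed tame submanifold of codimension $c$.

Choose a maximal set of points at distance at least $3$ from $\Sigma_0$ and from each other. Around each place a round unit sphere of dimension $d-c$. The union $\Sigma$ of these spheres with $\Sigma_0$ has reach $\gtrsim1$, and every point lies within distance $4$ of it.

Let $x$ satisfy $s_c(Dh(x))\ge1/4$. If $|h(x)|$ is small, the inverse function theorem gives a zero of $h$ at distance $\lesssim|h(x)|$. This zero lies outside $U$, and so belongs to $\Sigma$. If $|h(x)|$ is not small, then $\operatorname{dist}(x,\Sigma)\le4\lesssim|h(x)|$. The remaining points form a fraction at most $1/d$ of $\mathbb T$. Lemma 3.5(a) now gives (3.4).

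If $c>m/2$, or if $d$ is bounded, take $\Sigma_0$ empty and use the spheres alone. In these cases $c/d\ge(\log2d)^{-C}$, so the required bound is immediate.

Finally, lift $\Sigma$ periodically to $\mathbb R^d$ and rescale it to have reach at least $\tau$. The average in (3.4) becomes at most $(\log2d)^C\tau^2c/d$. Translate $\Sigma$ by a vector $v$ uniform in a period cell. By Fubini's theorem, the average over $v$ of $\mathbb E\operatorname{dist}(X,\Sigma+v)^2$ equals this same average, whatever the distribution of $X$. Some translate therefore satisfies Theorem 3.2. □

## 4 Conclusions

A decision boundary of reach $\tau$ guarantees a Gaussian input a typical margin of order $\min(\sigma,\tau/\sqrt d)$, and up to logarithms it guarantees no more. This confirms, under a reach condition, that low curvature and noise together give some robustness, as proposed in [18]. It also identifies the limit of that mechanism. A substantially larger guarantee must use further information, such as the area of the boundary or the architecture of the network.

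The exponent of the logarithm is large and has not been optimised, and we do not know whether it can be removed. The extremal submanifolds are obtained probabilistically, and we make no claim that training produces them. It would be interesting to know how close networks trained with a curvature penalty come to this worst case.
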